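\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ah}{\widehat{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spn}{span}

\title{Below quadratic memory, Frank-Wolfe is optimal\\ for extreme point sampling with an approximate oracle}
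\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a convex set in $\R^d$ is given by a multiplicatively approximate linear maximization oracle, and that we want a random extreme point whose mean is within $\epsilon$ of a target. The Frank-Wolfe algorithm does this with $\mathcal{O}(1/\epsilon^2)$ oracle calls while storing $\mathcal{O}(d)$ numbers. Cutting plane methods need only $\mathcal{O}(d\log(1/\epsilon))$ calls, but their memory is quadratic in $d$. We prove that there is essentially nothing in between. For every $\delta>0$, and an approximation factor polylogarithmic in $1/\epsilon$, every randomized algorithm with $d^2/\mathrm{polylog}(1/\epsilon)$ bits of memory needs $\epsilon^{-2+\delta}$ calls. Even an oracle of relative error $d^{-\Omega(1)}$ forces superpolynomially many calls when the memory is subquadratic. The same proof determines the memory-query tradeoff for convex feasibility with a separation oracle: the exponent of $1/\epsilon$ is two for all memory sizes from nearly linear to nearly quadratic. This was previously known only at the nearly linear end.
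\end{abstract}

\section{Introduction}

Memory often decides which algorithm can be applied to a large convex program. Shinde, Narayanan, and Saunderson~\cite{SNS} showed that the decision variable need not be stored at all. Their variant of the Frank-Wolfe algorithm~\cite{FW} keeps a vector of $d$ linear measurements of the iterate, together with one random extreme point whose expectation is the iterate. The method tolerates an inexact linear maximization oracle (LMO), and it is about as small as an algorithm can be. Its drawback is that the number of iterations is polynomial in the inverse accuracy. At the other extreme, cutting plane methods have logarithmic dependence on the accuracy, but store about $d$ vectors of length $d$.

It is natural to look for a compromise. One could keep $\sqrt d$ or $d^{0.99}$ extreme points, a limited-memory preconditioner, or a sketch of the past, and hope for an intermediate rate of convergence. This paper shows that, with an approximate oracle, no such compromise exists in the worst case. Until the memory is nearly quadratic, it does not improve the exponent in the rate of Frank-Wolfe.

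\subsection{Motivating Example: Sampling with a Prescribed Mean}

Let $\cS=-\cS$ be a compact convex subset of the unit ball of $\R^d$, and let $K\geq1$. A \emph{$K$-approximate LMO} receives a unit vector $c$ and returns an extreme point $h$ of $\cS$ with
\begin{equation}\label{eq:lmo}
\ip{c}{h}\geq\frac1K\max_{s\in\cS}\ip{c}{s}.
\end{equation}
Which such point is returned may depend on the earlier calls, as it does for a solver with a cache or a warm start. Guarantees of the form~\eqref{eq:lmo} come from approximation algorithms, and from the power method, which attains $K=1+\tau$ at a cost polynomial in $1/\tau$~\cite{KW}. Given $\epsilon>0$ and a target $x$ with $Kx\in\cS$, we consider the problem
\begin{equation}\label{prob:sample}\tag{Sample}
\text{output a random $z$ with}\quad \dist(z,\mathrm{ext}(\cS))\leq\epsilon\ \text{ almost surely, and }\ \|\E[z]-x\|\leq\epsilon .
\end{equation}
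This asks for an extreme point sample-based solution, in the sense of~\cite{SNS}, for the objective $g(v)=-\|v-x\|^2$. The tolerance in the first condition only allows for rounding. The promise $Kx\in\cS$ compensates for the error of the oracle, as in randomized metarounding~\cite{CV} and its applications to mechanism design~\cite{LS}.

We use the standard model of memory-constrained computation~\cite{WS,MSSV}.

\begin{definition}\label{def:memory}
An algorithm has \emph{$M$ bits of working memory} if its state between oracle calls is a string in $\{0,1\}^M$, initially zero. Each query is a function of the state. The next state, the decision to stop, and the output are functions of the state and the exact answer of the oracle. These functions may be arbitrary measurable maps. They may also depend on $d,K,\epsilon,x$, on the index of the call, and on an unlimited random string that can be reread for free.
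\end{definition}

\subsection{Our Contributions}

Throughout, $L=\log(1/\epsilon)$. For every $K$, Frank-Wolfe solves~\eqref{prob:sample} with $\mathcal{O}(\epsilon^{-2})$ calls and $\mathcal{O}(d\log(d/\epsilon))$ bits, and a cutting plane method solves it with $\mathcal{O}(dL)$ calls and $\mathcal{O}(d^2L\log(d/\epsilon))$ bits (Section~\ref{sec:upper}).

\paragraph{Optimality of Frank-Wolfe below quadratic memory}
Our main result is Theorem~\ref{thm:main}. The following is a special case.

\begin{theorem}\label{thm:intro}
Fix $\delta\in(0,1)$. Let $\epsilon$ be sufficiently small, $K=L^{1/\delta}$, and $d\geq L^{3+2/\delta}$. Every randomized algorithm for~\eqref{prob:sample} with at most $d^2/L^{3+2/\delta}$ bits of working memory makes, on some instance, at least $\epsilon^{-2+\delta}$ oracle calls in expectation.
\end{theorem}

The exponent of $1/\epsilon$ is optimal, and so is the memory threshold up to logarithmic factors. The dimension may be as small as polylogarithmic in $1/\epsilon$.

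\paragraph{Nearly exact oracles}
A superpolynomial lower bound survives when $K$ is very close to one (Theorem~\ref{thm:nearexact}). For example, fix $\gamma\in(0,1)$, and take $K=1+d^{-\gamma/10}$ and $\epsilon=\exp(-\log^3d)$. Then algorithms with $d^{2-\gamma}$ bits need $d^{\Omega(\log d)}$ calls, whereas $\mathcal{O}(d\log^3d)$ calls suffice with $\mathcal{O}(d^2\log^6d)$ bits.

\paragraph{The memory-query tradeoff for convex feasibility}
In the \emph{feasibility problem}, a convex subset of the unit ball is known to contain a ball of radius $\epsilon$, and we must find a point of it using a separation oracle. Gradient descent does so with $\mathcal{O}(\epsilon^{-2})$ calls and nearly linear memory.

\begin{theorem}\label{thm:introfeas}
Fix $\delta\in(0,1)$. Let $\epsilon$ be sufficiently small and $d\geq L^{3+2/\delta}$. Every randomized algorithm with at most $d^2/L^{3+2/\delta}$ bits of working memory that solves the feasibility problem with probability at least $1/2$ needs at least $\epsilon^{-2+\delta}$ calls to the separation oracle.
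\end{theorem}

Table~\ref{tab:compare} compares this with the best earlier bounds known to us, which are due to Blanchard~\cite{Bla}.

\begin{table}[ht]
\centering
\caption{Exponent of $1/\epsilon$ in lower bounds for the feasibility problem with $d^{1+a}$ bits of memory. Here $a\in(0,1)$ is fixed and $d^{\omega(1)}\leq1/\epsilon\leq\exp(d^{o(1)})$. Terms $o(1)$ are omitted. Gradient descent attains the exponent $2$.}\label{tab:compare}
\medskip
\begin{tabular}{|l|c|c|}
\hline
 & Deterministic algorithms & Randomized algorithms\\
\hline
Blanchard~\cite{Bla} & $2(1-a)/(1+1.01a)$ & $2(1-4a)$, for $a\leq1/4$\\
\hline
Theorem~\ref{thm:introfeas} & $2$ & $2$\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work on Memory and Oracle Complexity}

Low memory variants of Frank-Wolfe for semidefinite programming use sketches~\cite{YTFUC} or samples~\cite{SNS,SNS2}. Linearly convergent variants are known under further assumptions, with rates that depend on a condition number of the feasible set or on special polyhedral structure~\cite{LJ,GM}. The usual lower bounds for methods based on an LMO~\cite{Jaggi,Lan,MPVW} come from the sparsity of the iterates, so they say nothing after about $d$ iterations. With an approximate oracle, Carr and Vempala~\cite{CV} computed convex decompositions by the ellipsoid method, and Kraft, Fadaei, and Bichler~\cite{KFB} did so by a method of Frank-Wolfe type.

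Woodworth and Srebro~\cite{WS} asked how memory trades against the number of oracle calls in convex optimization. Marsden, Sharan, Sidford, and Valiant~\cite{MSSV} proved that the optimal number of first-order calls requires superlinear memory. Blanchard, Zhang, and Jaillet~\cite{BZJ1}, and Chen and Peng~\cite{CP}, raised this to nearly quadratic memory for deterministic and randomized algorithms, respectively. In these results the lower bound on the number of calls is at most quadratic in $d$. Recursive cutting plane methods~\cite{BZJ2} do interpolate between the two classical algorithms, but they save only about a factor $L$ in memory before they become slower than gradient descent.

The closest work is that of Blanchard~\cite{Bla}. We take from it the hierarchy of random subspaces at geometrically separated scales, and the idea of answering from a periodically resampled part of each subspace. The principle that a short memory cannot describe many vectors nearly orthogonal to a random matrix comes from~\cite{MSSV}. Our oracle is lazy in the spirit of~\cite{BPZ}, and we bound the information it leaks by counting the times at which it changes, as in adaptive data analysis~\cite{DFHPRR}. The main new step is Lemma~\ref{lem:epoch}. It confines the useful queries of an epoch to the vicinity of a subspace that is chosen \emph{before} the next part of the instance is revealed. The dimension of this subspace then has no effect on the rate of progress, which is why our exponent does not decrease with the memory.

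\subsection{Notations}

Logarithms are natural. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $e_1$ for the first standard basis vector, and $\mathrm{ext}(\cS)$ for the set of extreme points of $\cS$. The support function of $\cS$ is $\sigma_{\cS}(c)=\max_{s\in\cS}\ip cs$. A uniformly random orthogonal matrix has the Haar distribution. The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Outline}

Section~\ref{sec:prelim} recalls the two classical algorithms and some Gaussian estimates. Section~\ref{sec:oracle} constructs a random convex set and an oracle for it. Section~\ref{sec:analysis} shows that an algorithm with subquadratic memory explores this set slowly, and Section~\ref{sec:bounds} deduces the lower bounds. Section~\ref{sec:discussion} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{Two Algorithms for Extreme Point Sampling}\label{sec:upper}

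The following bounds are standard in substance~\cite{KFB,MPVW,CV}. We include proofs to show that they hold in exactly the model of our lower bounds. Both use only that~\eqref{eq:lmo} and $Kx\in\cS$ imply $\ip{c}{h-x}\geq0$. A call ``in direction $y$'' means the query $y/\|y\|$, or $e_1$ if $y=0$.

\begin{prop}\label{prop:upper}
For every $K\geq1$ and $\epsilon\in(0,1/2)$, Problem~\eqref{prob:sample} can be solved with
\begin{enumerate}
\item[(i)] $\lceil16/\epsilon^2\rceil$ calls and $\mathcal{O}(d\log(d/\epsilon))$ bits of working memory;
\item[(ii)] $\mathcal{O}(dL)$ calls and $\mathcal{O}(d^2L\log(d/\epsilon))$ bits of working memory.
\end{enumerate}
\end{prop}

\begin{proof}
(i) We run Frank-Wolfe with step sizes $1/t$ for $N=\lceil16/\epsilon^2\rceil$ steps. Set $y_0=0$ and let $h_t$ be the answer in direction $-y_{t-1}$. Obtain $y_t$ by rounding each entry of $y_{t-1}+h_t-x$ towards zero, to a multiple of $\epsilon/(2\sqrt d)$. Then $\|y_t\|^2\leq\|y_{t-1}\|^2+4$, and so
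\[
\Big\|\frac1N\sum_{t=1}^Nh_t-x\Big\|\leq\frac{\|y_N\|}{N}+\frac\epsilon2\leq\epsilon .
\]
Output $h_t$ at a uniformly random time $t$.

(ii) Store each answer $h_i$ as a vector $\tilde h_i$ within distance $\epsilon/4$. As long as $x$ is more than $\epsilon$ away from the convex hull of the stored vectors, call the oracle in the direction of the centroid of
\[
D=\{c:\|c\|\leq1,\ \ip{c}{x-\tilde h_i}\geq\epsilon/2\text{ for all }i\}.
\]
Some unit vector $a$ has $\ip{a}{x-\tilde h_i}>\epsilon$ for all $i$, so $D$ contains the ball of radius $\epsilon/12$ about $3a/4$. The new constraint excludes the centroid, so it multiplies the volume of $D$ by at most $1-1/e$~\cite{Gru}. The loop therefore ends after $\mathcal{O}(dL)$ calls. Sample from a convex combination of the $\tilde h_i$ that is within $\epsilon$ of $x$.
\end{proof}

\subsection{Gaussian Estimates}

If $G$ is an $a\times b$ standard Gaussian matrix with $a\geq b$, then each of the bounds
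\begin{equation}\label{eq:DS}
s_{\max}(G)\leq\sqrt a+\sqrt b+t,\qquad s_{\min}(G)\geq\sqrt a-\sqrt b-t
\end{equation}
on its extreme singular values fails with probability at most $e^{-t^2/2}$~\cite[Theorem II.13]{DS}. We need two further standard estimates, which are proved in Appendix~\ref{app:gauss}.

\begin{lemma}\label{lem:embed}
Let $\Pi$ be the orthogonal projection onto a uniformly random $r$-dimensional subspace of $\R^a$, and let $Y\subseteq\R^a$ be a fixed subspace of dimension at most $r/16$. With probability at least $1-4e^{-r/32}$,
\[
\tfrac13\sqrt{r/a}\,\|y\|\leq\|\Pi y\|\leq3\sqrt{r/a}\,\|y\|\qquad\text{for all }y\in Y.
\]
\end{lemma}

\begin{lemma}\label{lem:smallball}
Let $B\in\R^{r\times d}$ have independent $\mathcal N(0,1/d)$ entries, and let $\beta=4\sqrt{d/r}$. For fixed $c_1,\dots,c_k\in\R^d$,
\[
\Prob\big[\beta\|Bc_i\|<\dist(c_i,\spn(c_1,\dots,c_{i-1}))\text{ for all }i\leq k\big]\leq e^{-0.9rk}.
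\]
\end{lemma}

\section{A Lazy Oracle for a Union of Ellipsoids}\label{sec:oracle}

\subsection{Idea of the Construction}

The set $\cS$ is the convex hull of $P$ random ellipsoids of geometrically decreasing sizes, called \emph{levels}, and four tiny extra points. Every correct algorithm has to find an extra point. The oracle returns one only if the query is almost orthogonal to the last ellipsoid.

The oracle maximizes over a random section of each ellipsoid, and enlarges a section only when~\eqref{eq:lmo} would otherwise fail. To force another enlargement at level $p$, the algorithm must correct its query along the directions just revealed, while keeping it almost orthogonal to level $p-1$. This requires it to explore level $p-1$ again. It cannot remember that level, and the oracle resamples its section from time to time. Each level thus multiplies the number of calls by about $K^2$, while consecutive levels differ in size by a factor of about $K\sqrt P$. This gives the exponent two.

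\subsection{Parameters and the Convex Set}

Fix $d,K,\epsilon$ and $M$. The construction depends on integers $P\geq1$, $R\geq2$, $m$ and $n=n_0>n_1>\dots>n_R>n_{R+1}=0$, and on a real number $\zeta\in(0,1/K]$. Put
\[
T=R^P,\qquad \mu=\frac1K+2\zeta,\qquad\beta=4\sqrt{d/n_R},\qquad\lambda=\frac{\zeta}{2\beta},\qquad\lambda_p=\frac{\lambda^{p-1}}2,\qquad\rho=16K\epsilon .
\]

\begin{definition}
The parameters are \emph{admissible} if the following hold.
\begin{description}
\item[(A1)] $Pn\leq d/4$, $\ m\geq64\log(64KT)$, $\ n_R\geq Rm/2$, and $n_j-n_{j+1}\geq m$ for $0\leq j<R$.
\item[(A2)] $\mu\leq\max\big\{\frac13\sqrt{1-n_{j+1}/n_j},\ 1-3\sqrt{n_{j+1}/n_j}\big\}$ for $0\leq j<R$.
\item[(A3)] $\epsilon\leq\lambda^P/32$ and $M\leq mn_R/64$.
\end{description}
\end{definition}

We assume admissibility until Section~\ref{sec:choice}, where the parameters are chosen. It implies $\mu\leq1$, $n_R\geq m\geq256$, and
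\begin{equation}\label{eq:scale}
1\geq\lambda_P/\beta=\lambda^P/\zeta\geq32K\epsilon=2\rho .
\end{equation}

Let $A_1,\dots,A_P\in\R^{n\times d}$ have independent $\mathcal N(0,1/d)$ entries, and let $u$ be an independent uniformly random unit vector in $\R^d$. Define
\begin{gather*}
\cC=\conv\bigcup_{p=1}^P\{\lambda_pA_p^Ty:\|y\|\leq1\},\qquad w_\pm=\rho(e_1\pm u),\\
\cS=\conv\big(\cC\cup\{\pm w_+,\pm w_-\}\big),\qquad x=16\epsilon\,e_1 .
\end{gather*}
Then $Kx=(w_++w_-)/2\in\cS$ and $\sigma_{\cC}(c)=\max_p\lambda_p\|A_pc\|$. Almost surely, $e_1$, $u$ and the rows of all the $A_p$ are linearly independent. In that case $\cS$ is the convex hull of symmetric convex sets lying in independent subspaces. Its extreme points are therefore $\pm w_+$, $\pm w_-$, and the points $\lambda_pA_p^Ty$ with $\|y\|=1$.

Call the instance \emph{regular} if this linear independence holds, $\|A_p\|\leq2$ for all $p$, and there is a unit vector $\nu$ orthogonal to $\cC$ with $\ip{\nu}{e_1}\geq1/4$. A regular $\cS$ lies in the unit ball. By~\eqref{eq:DS}, $\Prob[\|A_p\|>2]\leq e^{-d/8}$. The orthogonal complement of $\cC$ is uniformly random and has dimension at least $3d/4$. Applying Lemma~\ref{lem:embed} to it, with $Y=\spn(e_1)$, gives
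\begin{equation}\label{eq:regular}
\Prob[\text{the instance is not regular}]\leq Pe^{-d/8}+4e^{-m/32}\leq e^{-m/64}.
\end{equation}

\subsection{The Oracle}

For $0\leq p\leq P$, divide the calls into consecutive intervals of length $R^p$, called \emph{$p$-epochs}. Thus a $0$-epoch is a single call, a $p$-epoch consists of $R$ consecutive $(p-1)$-epochs, and the first $T$ calls form one $P$-epoch. For each $p\geq1$ and each $p$-epoch, draw in advance an independent uniformly random $n\times n$ orthogonal matrix, called its \emph{frame}.

For each level $p$, the oracle holds the frame $O_p$ of the current $p$-epoch and a \emph{pointer} $J_p\in\{0,\dots,R+1\}$. The \emph{revealed} matrix $\Ah_p$ consists of the first $n-n_{J_p}$ rows of $O_pA_p$. When $J_p=0$ it is empty, and $\|\Ah_pc\|=0$. The oracle is Algorithm~\ref{algo:lazy}. An execution of line~\ref{line:advance} is called an \emph{advance} of level $p$.

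\begin{algorithm}[ht]
\caption{One call to the lazy oracle}\label{algo:lazy}
\DontPrintSemicolon
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{A unit vector $c$}
\Output{An extreme point of $\cS$ satisfying~\eqref{eq:lmo}}
\BlankLine
For each $p\geq1$ such that this call starts a $p$-epoch, load its frame $O_p$ and set $J_p\leftarrow0$\;
\If{$\|A_Pc\|<1/\beta$\label{line:deep}}{
\Return an extreme point maximizing $\ip{c}{\cdot}$ over $\cS$\;
}
\For{$p=1,\dots,P$}{
\While{$\lambda_p\|A_pc\|>K\max_q\lambda_q\|\Ah_qc\|$}{
$J_p\leftarrow J_p+1$\label{line:advance}\;
}
}
Let $p$ be the smallest index maximizing $\lambda_p\|\Ah_pc\|$\;
\Return $\lambda_p\Ah_p^T\Ah_pc/\|\Ah_pc\|$\;
\end{algorithm}

\begin{lemma}\label{lem:valid}
Algorithm~\ref{algo:lazy} is a $K$-approximate LMO for $\cS$. Immediately before any advance of level $p$, the query $c$ satisfies
\begin{equation}\label{eq:advance}
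\|\Ah_pc\|<\|A_pc\|/K\qquad\text{and, if $p\geq2$,}\qquad\|A_{p-1}c\|<\lambda\|A_pc\| .
\end{equation}
\end{lemma}

\begin{proof}
Write $\eta=\max_q\lambda_q\|\Ah_qc\|$. Advances do not decrease $\eta$. The loop for level $p$ stops at the latest when $J_p=R+1$, since then $\|\Ah_pc\|=\|A_pc\|$. For the rest of the call, $\lambda_p\|A_pc\|\leq K\eta$. Before an advance of level $p$ we have $K\lambda_p\|\Ah_pc\|\leq K\eta<\lambda_p\|A_pc\|$, and also $\lambda_{p-1}\|A_{p-1}c\|\leq K\eta$ if $p\geq2$. This gives~\eqref{eq:advance}.

If the test in line~\ref{line:deep} fails, then $\sigma_{\cC}(c)\geq\lambda_P/\beta\geq2\rho\geq\|w_\pm\|$ by~\eqref{eq:scale}. Hence $\sigma_{\cS}(c)=\sigma_{\cC}(c)>0$. The answer $h$ has the form $\lambda_pA_p^Ty$ with $\|y\|=1$, and $\ip ch=\eta\geq\sigma_{\cC}(c)/K$.
\end{proof}

\section{Subquadratic Memory Allows One Advance per Epoch}\label{sec:analysis}

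A query is \emph{deep} if $\|A_Pc\|<1/\beta$. It is \emph{$p$-fast} if it causes the second advance of level $p$ within one $(p-1)$-epoch. It is \emph{bad} if it is deep, or $p$-fast for some $p$. As long as no bad query has been processed, $J_p$ grows by at most one in each $(p-1)$-epoch. Consequently
\begin{equation}\label{eq:pointers}
J_p\leq R\ \text{ at all times,}\qquad J_p\leq R-1\ \text{ at the start of each $(p-1)$-epoch.}
\end{equation}
Here the start of an epoch means the moment just after the resets in line~1. This section proves the following result.

\begin{theorem}\label{thm:nobad}
For every algorithm with $M$ bits of working memory, the probability that one of its first $T$ queries to Algorithm~\ref{algo:lazy} is bad is at most $e^{-m/64}$.
\end{theorem}

We condition on the random string, so the algorithm is deterministic. We also ignore its stopping rule, so it makes $T$ queries. The proof is completed in Section~\ref{sec:resample}.

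\subsection{Replaying an Epoch}

Fix a level $q\geq1$ and a $q$-epoch $I$ with frame $O_q$. Let $B$ consist of the last $n_R$ rows of $O_qA_q$. Let $\omega$ consist of the other rows of $O_qA_q$, the matrices $A_p$ with $p\neq q$, and all the frames. The matrix $O_qA_q$ has the same distribution as $A_q$ and is independent of $O_q$. Therefore $B$ has independent $\mathcal N(0,1/d)$ entries and is independent of $\omega$.

The \emph{initial data} of $I$ are the state of the algorithm and the $P$ pointers at the start of $I$. A \emph{label} consists of a time $t\in I$ and a list of at most $R$ earlier times in $I$. If there is no bad query before $I$, then~\eqref{eq:pointers} and (A1) give
\begin{equation}\label{eq:count}
\#\{\text{initial data}\}\leq2^M(R+1)^P\leq2^MT^2,\qquad\#\{\text{labels}\}\leq(T+1)^{R+1}\leq e^{0.05n_R}.
\end{equation}
The last inequality uses $\log(T+1)\leq m/64$ and $(R+1)m\leq3n_R$.

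\begin{lemma}\label{lem:replay}
There is a fixed map from triples ($\omega$, initial data, label) to unit vectors with the following property. Every query in $I$ that is not preceded by a bad query is the value of this map at $\omega$, the true initial data, and some label.
\end{lemma}

\begin{proof}
Simulate the algorithm and the oracle from the initial data, and return the query made at time $t$. In the simulation, skip the test in line~\ref{line:deep}, and replace the loop for level $q$ by one advance at each listed time. What remains of Algorithm~\ref{algo:lazy} uses $A_q$ only through $\Ah_q$. Since $J_q\leq R$, that matrix is part of $\omega$.

If no query before time $t$ is bad, then none is deep, and level $q$ has advanced at no more than $R$ times in $I$, once at each. With this list the simulation agrees with the true run.
\end{proof}

The initial data may depend on $B$ in any way. We deal with this by a union bound over their possible values, which is the only use of the memory bound.

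\subsection{Revealing Fresh Rows}

Fix a level $p$ and a $(p-1)$-epoch $I$. The frame $O_p$ does not change during $I$. Let $J$ be the value of $J_p$ at the start of $I$. Let $\cG$ be the $\sigma$-field generated by $u$, all the matrices $A_q$, all frames other than this $O_p$, the value $J$, and the first $n-n_J$ rows of $O_p$.

The decision to advance from $j$ to $j+1$ uses only the first $n-n_j$ rows of $O_p$, because $\|A_pc\|$ does not depend on the frame. Thus the event $\{J=j\}$, and the history before $I$ on that event, depend on $O_p$ only through these rows. It follows that the history before $I$ is $\cG$-measurable. It also follows that, given $\cG$, the last $n_J$ rows of $O_p$ form a uniformly random orthonormal basis of the complement of the other rows.

Let $\Pi_j$ be the orthogonal projection onto the span of the last $n_j$ rows of $O_p$. When $J_p=j$ we have $\|\Ah_pc\|=\|A_pc-\Pi_jA_pc\|$. Say that the frame \emph{covers} a subspace $W\subseteq\R^d$ if
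\[
\|A_pw-\Pi_{J+1}A_pw\|\geq\mu\|A_pw\|\qquad\text{for all }w\in W .
\]

\begin{lemma}\label{lem:cover}
Suppose that there is no bad query before $I$.
\begin{enumerate}
\item[(i)] If $\dim W\leq m/16$ and $W$ is conditionally independent of the frame given $\cG$, then the frame covers $W$ with conditional probability at least $1-4e^{-m/32}$.
\item[(ii)] If $\|A_p\|\leq2$ and the frame covers $W$, then no query $c$ in $I$ with $\dist(c,W)\leq\frac\zeta2\|A_pc\|$ is $p$-fast.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By~\eqref{eq:pointers}, $J<R$. We apply Lemma~\ref{lem:embed} inside the range of $\Pi_J$, with $Y=\Pi_JA_pW$. Write $y=A_pw$. If the first term in (A2) is at least $\mu$, use the projection $\Pi_J-\Pi_{J+1}$, whose rank is at least $m$. This gives
\[
\|y-\Pi_{J+1}y\|^2=\|y-\Pi_Jy\|^2+\|(\Pi_J-\Pi_{J+1})y\|^2\geq\|y-\Pi_Jy\|^2+\mu^2\|\Pi_Jy\|^2\geq\mu^2\|y\|^2 .
\]
Otherwise use $\Pi_{J+1}$, whose rank is also at least $m$. This gives $\|\Pi_{J+1}y\|\leq(1-\mu)\|y\|$, and the triangle inequality finishes the argument.

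(ii) Let $w$ be the point of $W$ nearest to $c$, so that $\|A_p(c-w)\|\leq\zeta\|A_pc\|$. A second advance in $I$ would start from $J_p=J+1$. At that moment
\[
\|\Ah_pc\|\geq\mu\|A_pw\|-\|A_p(c-w)\|\geq(\mu-2\zeta)\|A_pc\|=\|A_pc\|/K,
\]
which contradicts~\eqref{eq:advance}.
\end{proof}

\subsection{Choosing the Subspace in Advance}\label{sec:resample}

To apply Lemma~\ref{lem:cover}, we need a subspace that is close to the queries in $I$ but independent of the fresh rows, although the queries react to those rows. We obtain it by rerunning the epoch many times with independent fresh rows. All the reruns share one frame at level $p-1$, so the same matrix $B$ stays hidden from all of them.

\begin{lemma}\label{lem:epoch}
For every level $p$ and every $(p-1)$-epoch $I$, the probability that the first bad query lies in $I$ and is $p$-fast is at most $7e^{-m/32}$.
\end{lemma}

\begin{proof}
Call this probability $\pi$. All events below are intersected with the $\cG$-measurable event that there is no bad query before $I$.

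If $p=1$, then $I$ has a single query $c$, which is $\cG$-measurable. Lemma~\ref{lem:cover} with $W=\spn(c)$ gives $\pi\leq4e^{-m/32}+e^{-d/8}$. From now on let $p\geq2$, and put
\[
q=p-1,\qquad k=\lfloor m/16\rfloor,\qquad N=\lceil e^{m/8}\rceil .
\]

\emph{Step 1: the reruns.} For $1\leq i\leq N$ and $0\leq j<R$, let $H_{i,j}$ be a uniformly random $n_j\times n_j$ orthogonal matrix, independent of everything else. Obtain $O^{(i)}$ from $O_p$ by multiplying the block of its last $n_J$ rows on the left by $H_{i,J}$. Given $\cG$, the matrices $O^{(1)},\dots,O^{(N)}$ are independent, and each has the conditional distribution of $O_p$. Let \emph{run $i$} be the execution of the epoch $I$ from the true initial data, with $O^{(i)}$ in place of $O_p$ and everything else unchanged. We end it after its first bad query, if there is one. For each $i$, the probability that run $i$ ends with a $p$-fast query is $\pi$.

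Start from $W=\{0\}$ and scan the queries of runs $1,\dots,N$ in order. Whenever a query $c$ satisfies
\begin{equation}\label{eq:enlarge}
\dist(c,W)>\beta\|A_qc\|,
\end{equation}
replace $W$ by $W+\spn(c)$. Let $W_i$ be the subspace after run $i$, with $W_0=\{0\}$. Given $\cG$, the subspace $W_{i-1}$ is independent of $O^{(i)}$.

\emph{Step 2: the subspace stays small.} Let $\mathcal E$ be the event that $\dim W_N\geq k$. Define $B$ and $\omega$ as in Lemma~\ref{lem:replay}, for the $q$-epoch $I$. We have $\|Bc\|\leq\|A_qc\|$ for all $c$. So on $\mathcal E$, the first $k$ vectors added to $W$ satisfy the inequalities of Lemma~\ref{lem:smallball}.

Apply Lemma~\ref{lem:replay} to each run. These $k$ vectors are determined by $\omega$, the matrices $H_{i,j}$, and the following discrete information: the common initial data, which include $J$, and a run index and a label for each vector. For each fixed value of the discrete information, the resulting vectors are independent of $B$. Lemma~\ref{lem:smallball} and~\eqref{eq:count} therefore give
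\[
\Prob[\mathcal E]\leq2^MT^2\big(Ne^{0.05n_R}\big)^ke^{-0.9n_Rk}.
\]
Here $N\leq e^{0.15n_R}$. Since $k\geq m/32$, (A3) gives $M\leq n_Rk/2$, and so $2^M\leq e^{0.35n_Rk}$. Finally $T^2\leq e^{m/32}$ and $n_Rk\geq m$. Hence
\[
\Prob[\mathcal E]\leq T^2e^{-0.35n_Rk}\leq e^{-m/32}.
\]

\emph{Step 3: a typical run has no fast query.} Suppose that run $i$ ends with a $p$-fast query $c$, and that $W_i=W_{i-1}$. Then~\eqref{eq:enlarge} failed for $c$. Together with~\eqref{eq:advance}, this gives
\[
\dist(c,W_{i-1})\leq\beta\|A_{p-1}c\|<\beta\lambda\|A_pc\|=\tfrac\zeta2\|A_pc\| .
\]
By Lemma~\ref{lem:cover}(ii), either $\|A_p\|>2$ or $O^{(i)}$ does not cover $W_{i-1}$. Thus, whenever run $i$ ends with a $p$-fast query, at least one of the following occurs:
\begin{enumerate}
\item[(a)] $\mathcal E$ holds, or $\|A_p\|>2$;
\item[(b)] $\mathcal E$ fails and $W_i\neq W_{i-1}$;
\item[(c)] $\dim W_{i-1}<k$ and $O^{(i)}$ does not cover $W_{i-1}$.
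\end{enumerate}
In every outcome, (b) holds for fewer than $k$ indices $i$. By Lemma~\ref{lem:cover}(i), (c) has probability at most $4e^{-m/32}$. Averaging over $i$, we obtain
\[
\pi\leq e^{-m/32}+e^{-d/8}+\frac kN+4e^{-m/32}\leq7e^{-m/32}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nobad}]
Among the first $T$ calls there are $\sum_{p=1}^PT/R^{p-1}\leq2T$ pairs $(p,I)$ as in Lemma~\ref{lem:epoch}. So the first bad query is fast with probability at most $14Te^{-m/32}$.

For deep queries, apply Lemma~\ref{lem:replay} to the first $P$-epoch, whose initial data are fixed. The first bad query is one of at most $e^{0.05n_R}$ unit vectors that are independent of $B$. If it is deep, then $\beta\|Bc\|<1$. By Lemma~\ref{lem:smallball} with $k=1$, this has probability at most $e^{-0.85n_R}$. The total is at most $15Te^{-m/32}$, which is at most $e^{-m/64}$ by (A1).
\end{proof}

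\section{From Slow Exploration to Lower Bounds}\label{sec:bounds}

\subsection{Sampling and Feasibility Require a Deep Query}

\begin{prop}\label{prop:sample}
If the parameters are admissible, every algorithm for~\eqref{prob:sample} with $M$ bits of working memory makes, on some instance, at least $T/(32K)$ calls in expectation.
\end{prop}

\begin{proof}
Call the output $z$ a \emph{hit} if it is within $\epsilon$ of one of $\pm w_+,\pm w_-$. Before the first bad query, the run does not depend on $u$. For fixed $z$, a hit requires $u$ to lie in one of four balls of radius $\epsilon/\rho\leq1/16$. Each of these meets the unit sphere inside a cap $\{u:\ip ua\geq1/2\}$ with $\|a\|=1$, and such a cap has measure at most $e^{-d/8}$~\cite[Lemma 2.2]{Ball}. With~\eqref{eq:regular} and Theorem~\ref{thm:nobad}, this gives
\[
\Prob[\text{not regular}]+\Prob[\text{a hit is output within $T$ calls}]\leq2e^{-m/64}+4e^{-d/8}\leq3e^{-m/64}<\frac1{32K}.
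\]
We can therefore fix a regular instance, and all the frames, so that a hit is output within $T$ calls with probability less than $1/(32K)$. The only remaining randomness is that of the algorithm.

On this instance, correctness gives $\E\ip\nu z\geq\ip\nu x-\epsilon\geq3\epsilon$. If $z$ is not a hit, it is within $\epsilon$ of $\cC$, so $\ip\nu z\leq\epsilon$. If $z$ is a hit, then $\ip\nu z\leq2\rho+\epsilon$. Hence a hit has probability at least $\epsilon/\rho=1/(16K)$. So the algorithm makes more than $T$ calls with probability at least $1/(32K)$.
\end{proof}

A separation oracle for a convex set $\cQ$ receives a point $y$. It either confirms that $y\in\cQ$, or returns a vector $h$ with $\ip hy>\ip h{y'}$ for all $y'\in\cQ$. Its choice of $h$ may again depend on the earlier calls.

\begin{prop}\label{prop:feas}
If the parameters are admissible for some $K$, no algorithm with $M$ bits of working memory and fewer than $T$ calls solves every instance of the feasibility problem with probability at least $1/2$.
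\end{prop}

\begin{proof}
Let
\[
\cQ=\{y:\|y\|\leq1,\ \ip{e_1}{y}\geq1/8,\ \sigma_{\cC}(y)\leq\epsilon\}.
\]
On a regular instance, $\cQ$ contains the ball of radius $\epsilon$ about $3\nu/4$.

Given $y$, the separation oracle calls Algorithm~\ref{algo:lazy} in direction $y$. If that query is deep, it gives any correct answer. Otherwise let $h\in\cC$ be the point returned. The oracle answers $y$ if $\|y\|>1$, answers $-e_1$ if $\|y\|\leq1$ and $\ip{e_1}y<1/8$, and answers $h$ in the remaining case. In that case $\|y\|\geq1/8$, so~\eqref{eq:scale} gives
\[
\ip hy\geq\frac{\|y\|\lambda_P}{K\beta}\geq4\epsilon>\epsilon\geq\ip h{y'}\qquad\text{for all }y'\in\cQ.
\]
Thus the answers are correct, and every point of $\cQ$ gives a deep query.

Treat the output as one more query. Until the first bad query, the algorithm combined with this rule is an algorithm with $M$ bits that calls Algorithm~\ref{algo:lazy}. By~\eqref{eq:regular} and Theorem~\ref{thm:nobad}, for some regular instance and some choice of frames, it succeeds with probability at most $2e^{-m/64}<1/2$.
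\end{proof}

\subsection{Choosing the Parameters}\label{sec:choice}

For large $K$, each advance reveals a small fraction of the rows, and there are many advances per level.

\begin{theorem}\label{thm:main}
Let $\epsilon\leq1/C$ and $18\leq K\leq\epsilon^{-1/2}$. Suppose that
\[
d\geq CK^2L^2\quad\text{and}\quad M\leq\frac{d^2}{CK^2L^2},\qquad\text{and put}\qquad\theta=2-\frac{2\log(576\sqrt L)}{\log(32K\sqrt L)} .
\]
Every randomized algorithm for~\eqref{prob:sample} with $M$ bits of working memory makes, on some instance, at least $\epsilon^{-\theta}/(CK^3)$ calls in expectation. At least this many calls are also needed to solve the feasibility problem with probability $1/2$ using $M$ bits.
\end{theorem}

\begin{proof}
Take
\[
\zeta=\frac1K,\quad R=\Big\lfloor\frac{K^2}{162}\Big\rfloor,\quad P=\Big\lfloor\frac{\log(1/(32\epsilon))}{\log(32K\sqrt L)}\Big\rfloor,\quad m=\Big\lfloor\frac d{8RP}\Big\rfloor,\quad n_j=(2R-j)m\quad(0\leq j\leq R).
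\]
Then $R\geq2$, $1\leq P\leq L$, and $T\leq K^{2P}\leq\epsilon^{-2}$. Also $m\geq d/(16RP)\geq CL$, so (A1) holds. For (A2),
\[
\tfrac13\sqrt{1-n_{j+1}/n_j}\geq\frac1{3\sqrt{2R}}\geq\frac3K=\mu .
\]
Since $n_R\geq d/(16P)$, we have $\beta\leq16\sqrt L$ and $\lambda\geq1/(32K\sqrt L)$, which gives $\lambda^P\geq32\epsilon$. Moreover $mn_R/64\geq d^2/(2^{14}RP^2)\geq M$. So (A3) holds.

Finally, $R\geq(K/18)^2$ and $\theta=2\log(K/18)/\log(32K\sqrt L)$. Hence
\[
T\geq(K/18)^{2P}\geq(18/K)^2(32\epsilon)^{-\theta}.
\]
As $\theta<2$, the claims follow from Propositions~\ref{prop:sample} and~\ref{prop:feas}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:intro} and~\ref{thm:introfeas}]
Take $K=L^{1/\delta}$ in Theorem~\ref{thm:main}. For small $\epsilon$ we have $CK^2L^2\leq L^{3+2/\delta}$. As $\epsilon\to0$, the exponent $\theta$ tends to $2-2\delta/(2+\delta)>2-\delta$, while $CK^3=\epsilon^{-o(1)}$.
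\end{proof}

For $K$ near one, each advance must reveal almost all of the remaining rows. There is still room for two advances per level.

\begin{theorem}\label{thm:nearexact}
Let $\epsilon\leq1/C$ and $K=1+\tau$, where $\epsilon^{1/4}\leq\tau\leq1$. Suppose that
\[
d\geq\frac{CL^2}{\tau^4}\quad\text{and}\quad M\leq\frac{\tau^8d^2}{CL^2}.
\]
Every randomized algorithm for~\eqref{prob:sample} with $M$ bits of working memory makes, on some instance, at least $\frac1{64}\exp\big(L/(C\log(L/\tau))\big)$ calls in expectation.
\end{theorem}

\begin{proof}
Let $a=\lceil144/\tau^2\rceil$, and take
\[
\zeta=\frac\tau8,\quad R=2,\quad P=\Big\lfloor\frac{\log(1/(32\epsilon))}{\log(192a\sqrt L/\tau)}\Big\rfloor,\quad m=\Big\lfloor\frac d{4a^2P}\Big\rfloor,\quad(n_0,n_1,n_2)=(a^2m,am,m).
\]
The assumptions on $\epsilon$ and $\tau$ give $1\leq P\leq L$ and $P\log2\geq L/(C\log(L/\tau))$. We have $m\geq d/(8a^2P)$, so the assumption on $d$ gives (A1). For (A2), the inequality $1/K\leq1-\tau/2$ gives $\mu\leq1-\tau/4\leq1-3/\sqrt a$. Next, $\beta\leq12a\sqrt L$ and $\lambda\geq\tau/(192a\sqrt L)$, so $\lambda^P\geq32\epsilon$. The assumption on $M$ gives $M\leq m^2/64$. Thus (A3) holds, and Proposition~\ref{prop:sample} gives at least $2^P/64$ calls.
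\end{proof}

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with Shinde, Narayanan, and Saunderson~\cite{SNS}}
Our hard set is a linear image of the feasible region of their trace constrained semidefinite program. Let $\mathcal B^*(c)$ be block diagonal, with blocks
\[
\lambda_p\begin{pmatrix}0&(A_pc)^T\\A_pc&0\end{pmatrix}\quad(1\leq p\leq P)\qquad\text{and}\qquad\pm\ip{w_+}c,\quad\pm\ip{w_-}c .
\]
Its largest eigenvalue is $\sigma_{\cS}(c)$, so $\cS=\{\mathcal B(X):X\succeq0,\ \mathrm{Tr}(X)\leq1\}$. Distance $\epsilon$ from $x$ corresponds to suboptimality $\epsilon^2$ for $g(v)=-\|v-x\|^2$. So the exponent two in Theorem~\ref{thm:intro} is the familiar $1/t$ rate of Frank-Wolfe, here shown to be essentially optimal for $t$ far larger than the dimension. The bounds concern algorithms that reach the set only through the oracle. They do not restrict algorithms that read $\mathcal B$ directly.

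\paragraph{Exact oracles}
We prove nothing for an exact LMO, for an LMO whose additive error the algorithm may choose, or for convex minimization with exact values and subgradients. The proof needs an oracle with some freedom in its answer, and it uses this freedom differently at different times. It also does not cover oracles that must always give the same answer to the same query.

\paragraph{Constant approximation factors}
For fixed $K>1$, our lower bound is $\epsilon^{-\Omega(1/\log\log(1/\epsilon))}$. It falls short of a fixed power of $1/\epsilon$ because each level occupies only about a $1/P$ fraction of the dimensions, which costs a factor $\sqrt P$ in the ratio between levels. We do not know whether this loss is necessary. It has no effect on the exponent for the feasibility problem, where $K$ is only a parameter of the proof.

\appendix
\section{Proofs of Lemmas~\ref{lem:embed} and~\ref{lem:smallball}}\label{app:gauss}

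\begin{proof}[Proof of Lemma~\ref{lem:embed}]
By rotation invariance, we may let $\Pi$ project onto the first $r$ coordinates and let $Y$ be the range of a standard Gaussian matrix $G\in\R^{a\times b}$, where $b=\dim Y\leq r/16$. Let $G'$ consist of the first $r$ rows of $G$. Apply~\eqref{eq:DS} to both matrices with $t=\sqrt r/4$. With probability at least $1-4e^{-r/32}$, the singular values of $G'$ lie in $[\frac12\sqrt r,\frac32\sqrt r]$ and those of $G$ lie in $[\frac12\sqrt a,\frac32\sqrt a]$. For $y=Gv$ we have $\|\Pi y\|=\|G'v\|$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smallball}]
Let $\delta_i=\dist(c_i,\spn(c_1,\dots,c_{i-1}))$. The event is empty unless every $\delta_i$ is positive. Given $Bc_1,\dots,Bc_{i-1}$, the vector $Bc_i$ is Gaussian, with some mean and with covariance $\delta_i^2/d$ times the identity. Among balls of a given radius, the one centered at the mean has the largest Gaussian measure~\cite{And}. So the conditional probability of the $i$th inequality is at most
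\[
\Prob[\chi^2_r\leq d/\beta^2]=\Prob[\chi^2_r\leq r/16]\leq e^{15r/32}\,\E\big[e^{-15\chi_r^2/2}\big]=e^{15r/32}\,16^{-r/2}\leq e^{-0.9r}.
\]
Multiplying these $k$ bounds completes the proof.
\end{proof}

\end{document}
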